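# Uncomputable Learning Rates: Limits of Hyperparameter Elimination for Linear Networks with Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation turns a computational graph into a gradient. Automatic gradient descent and its successors aim to turn the same graph into a learning rate that is valid at every width. This paper proves that, in the worst case, no algorithm can do so. We study linear networks with square loss on whitened data, with input, hidden and output dimensions growing together. A learning rate *works* if gradient descent converges to a global minimiser whenever the initial operator norms and the initial loss are at most one. We construct a computable family of depth-three networks with skip connections and no weight tying. Each has a learning rate that works at every width, yet no algorithm finds one across the family, or even finds a working power law in the width. Nor is there a computable proxy width from which learning rates transfer. With tied and transposed weights and greater depth, we also remove the bound on the initial loss: it is undecidable whether small learning rates fit all bounded targets at all widths, or fail on some target from every initialisation in the unit ball. The proofs treat the residual of the network as an entangled state and apply the theorem MIP\* = RE.

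## 1 Introduction

Given the computational graph of a neural network, software can produce its gradient. It is natural to hope that the graph also determines how far to step along that gradient. Bernstein et al. (2023) turned this hope into a programme, which they call *hyperparameter elimination*. They derived automatic gradient descent (AGD) for fully-connected networks, and proposed reaching other architectures by composing perturbation bounds for their building blocks. Their convergence rate has no explicit dependence on width, but it is conditional. Among other things, it assumes that the weights keep their initial operator norms and that a Polyak-Łojasiewicz (PL) inequality holds.

The more modest programme of *hyperparameter transfer* tunes a narrow network and reuses the result on a wide one (Yang et al., 2021). Both programmes have led to systems that accept general graphs.

Can either be completed, as automatic differentiation was, by an algorithm that is correct for every graph? We show that neither can if correctness means a worst-case convergence guarantee. The obstruction appears for three-layer linear networks that are *promised* to have a good width-independent learning rate. The argument has three steps:

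**Step 1: Probe networks.** In a three-layer linear network, the gradient of a middle weight has the transposed form $a(E)\,M\,b(F)$. Here $M$ is the transposed residual, and $a$ and $b$ are affine in the first-layer weights $E$ and the last-layer weights $F$. We bound the largest working learning rate, from both sides, by how small these products can be made simultaneously.

**Step 2: The game.** The same products describe two players who measure a shared entangled state $M$. Using MIP\* = RE (Ji et al., 2021), we wire the skip connections so that the products can be small only if a given Turing machine halts.

**Step 3: The clock.** Further connections prevent the products from vanishing when the machine does halt. They can then be tiny, but are bounded below uniformly in width. So a width-independent learning rate always exists, and knowing it would decide halting.

**Summary of contributions.** Theorem 1 gives the construction. Its corollaries rule out computing a learning rate, a power law, a proxy width, or a training time for optimisers such as AGD. Theorem 2 shows that trainability at small learning rates is undecidable even when the weights provably stay bounded. In both theorems the data are whitened and their dimension grows with the width.

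| | Architectures | Problems | Conclusion |
|---|---|---|---|
| Theorem 1 | linear, depth three, untied | initial operator norms and initial loss at most 1 | a width-independent learning rate exists but cannot be computed |
| Theorem 2 | linear, with tied and transposed weights | initial weights and target blocks of operator norm at most 1 | success of small learning rates at all widths is undecidable |

### 1.1 Related work

**Scaling theory.** The maximal update parameterisation (Yang & Hu, 2021) prescribes power laws in width. The modular norm (Large et al., 2024) assigns a norm and smoothness constants to a general architecture, and Qiu et al. (2026) derive scaling exponents automatically from a training program. Hayou (2025) proves learning rate transfer for linear multilayer perceptrons. Ghosh et al. (2025) and Wen et al. (2026) study how quickly transfer sets in, including cases where it is slow. These works concern particular models, fixed data, fixed training horizons or bounded weights, and our results do not contradict them. We limit every algorithm that promises convergence on general graphs.

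**Optimisation theory.** Chains of linear layers have benign landscapes (Kawaguchi, 2016). Whitened data and a bound on the initial loss are the setting of the convergence theorems of Bartlett et al. (2018) and Arora et al. (2019). Our positive results use the argument of Polyak (1963). Our instability argument is the standard one of Lee et al. (2016), which Ahn et al. (2022) applied to sharp minima. Training a network of given size is NP-hard (Blum & Rivest, 1992) and can be $\exists\mathbb R$-complete (Abrahamsen et al., 2021), but those problems are decidable. Colbrook et al. (2022) prove non-computability results for training from inexactly represented data. In our problem the only input is a finite graph.

**Undecidability.** Our one deep external ingredient is the theorem of Ji et al. (2021); see also Bowen et al. (2025). Describing games by algebraic relations is due to Paulsen et al. (2016) and Helton et al. (2019), and encoding computation in a grid goes back to Wang (1961). The closest precedent in spirit is the undecidability of the spectral gap (Cubitt et al., 2015), where a physical system changes behaviour at an uncomputable size. To our knowledge, the reduction from games to the training of untied networks is new, as is its combination with a clock that keeps every network trainable.

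### 1.2 Preliminaries

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms. For a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all entries. The tuple has *radius* $R$ if each of its matrices has operator norm at most $R$.

**Definition 1 (Architecture).** An *architecture* is a finite directed acyclic graph with designated inputs and outputs. At *width* $d$, every node carries a vector in $\mathbb R^d$. Each non-input node either forms a fixed rational linear combination of earlier nodes, or applies a trainable $d\times d$ matrix or its transpose to an earlier node. The architecture is *untied* if each matrix is used once and never transposed. Its *depth* is the largest number of matrices on a path.

With weights $w$, the network computes $x\mapsto P(w)x$ for a block matrix $P(w)$.

**Definition 2 (Objective).** For a *target* matrix $\Phi$, the *objective* is $\mathcal L(w)=\frac12\|P(w)-\Phi\|_F^2$.

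This is the square loss on inputs with identity second moment and labels $\Phi x$. We do not divide by the output dimension.

**Definition 3 (Working learning rate).** A problem $(w_0,\Phi)$ is *admissible* if $w_0$ has radius 1 and $\mathcal L(w_0)\le1$. A learning rate $\eta>0$ *works at width $d$* if, for every admissible problem of that width, the iterates $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$ converge to a global minimiser.

For a single layer, the working learning rates are $0<\eta<2$ at every width.

## 2 Learning Rates for Probe Networks

This section relates the learning rate of a three-layer network to a system of matrix equations. All proofs are in Appendix A. We begin with the part of hyperparameter elimination that can always be automated.

**Lemma 1 (Width-free perturbation bounds).** From an architecture and a rational $R$, one can compute $\beta\ge1$ such that, at every width and for all $w$ of radius $R$,
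$$\|P'(w)[\Delta]\|_F\le\beta\|\Delta\|,\qquad \|P''(w)[\Delta,\Delta]\|_{\rm nuc}\le\beta\|\Delta\|^2.$$
Consequently $\|\nabla^2\mathcal L(w)\|_{\rm op}\le\beta^2+\beta\|P(w)-\Phi\|_{\rm op}$.

The lemma does not say what radius training will need.

### 2.1 Probe systems and their networks

**Definition 4 (Probe system).** A *probe system* has matrix variables $E=(E_i)$ and $F=(F_j)$ and finitely many *probes* $(a_c,b_c)$. These are pairs of affine forms with rational coefficients:
$$a_c(E)=a_{c0}I+\sum_i a_{ci}E_i,\qquad b_c(F)=b_{c0}I+\sum_j b_{cj}F_j.$$
The *defect* of $(E,F,M)$ is $\max_c\|a_c(E)Mb_c(F)\|_F$. The system has *gap $\alpha$ at width $d$ and radius $R$* if the defect is at least $\alpha\|M\|_F$ for all $d\times d$ matrices $M$ and all $(E,F)$ of radius $R$.

**Definition 5 (Probe network).** Fix a probe system and an integer $\kappa\ge3$. The *core* has weights $E_i,F_j,N_c,\Lambda_c,V$ and inputs $x,x',z_j$. It computes
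$$h_c=\Lambda_c\big(a_c(E)x+N_cx'\big),\qquad y=Vx'+\sum_c b_{c0}h_c+\sum_jF_j\Big(\kappa z_j+\sum_c b_{cj}h_c\Big).$$
Its outputs are $y$ and all the vectors $\kappa E_ix$ and $\kappa N_cx'$. The *probe network* adds one *filler* layer, with multiplier $\omega$, between each input and output that the core leaves unconnected. Here $\omega$ is an integer with $\omega^2>2(\beta^2+\beta)$, where $\beta$ is the constant of Lemma 1 for the core at radius 1.

A probe network is untied and has depth three. Apart from the fillers, the blocks of $P(w)$ are
$$\underbrace{\sum_c b_c(F)\Lambda_ca_c(E)}_{\text{main block}},\qquad \underbrace{V+\sum_c b_c(F)\Lambda_cN_c}_{\text{side block}},\qquad \underbrace{\kappa E_i,\ \ \kappa F_j,\ \ \kappa N_c}_{\text{pinned blocks}}.$$
The pinned blocks let the target choose $E$ and $F$. The main block then dictates how large $\Lambda$ must be, and the side block converts that size into curvature.

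### 2.2 Bounding the learning rate from both sides

**Lemma 2 (A gap yields a learning rate).** From a probe network and a rational $\alpha>0$, one can compute rationals $\bar\eta,\mu>0$ with the following property. At any width where the system has gap $\alpha$ at radius $1+3/\kappa$, every $\eta\le\bar\eta$ works, and $\mathcal L(w_t)\le(1-\eta\mu)^t\mathcal L(w_0)$ on admissible problems.

**Lemma 3 (A near-solution caps the learning rate).** Suppose the system has a positive gap at width $d$ and radius $1+3/\kappa$. Suppose also that there are $(E,F)$ of radius 1 and $M$ with $\|M\|_F=1$ such that every $b_c(F)$ is idempotent and
$$\sum_c\|a_c(E)Mb_c(F)\|_{\rm nuc}\le\varepsilon.$$
Then there is an admissible problem $(w^\circ,\Phi)$ such that:

- (a) For each $\eta>2\varepsilon^2$, gradient descent converges to a global minimiser only from a Lebesgue-null set of initialisations. In particular, $\eta$ does not work.
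- (b) Every global minimiser contains a matrix of operator norm at least $1/\varepsilon$.
- (c) $\mathcal L(w^\circ)=\frac12$ and $\|\nabla\mathcal L(w^\circ)\|\le\varepsilon$.

### 2.3 Compiling polynomial relations

Each weight of a probe network is used only once. Probes can nevertheless express relations of any degree, because they force $M$ to intertwine the first and last layers.

**Definition 6 (Compiled system).** Take a finite set of letters and a finite set $\mathcal R$ of rational non-commutative polynomials in them, called *relations*, which includes $s^2-s$ for each letter $s$. Let $\mathcal U$ consist of the letters and all non-empty prefixes of monomials in $\mathcal R$. Introduce matrices $E_u$ for $u\in\mathcal U$ and $F_s$ for letters $s$, each a fixed positive rational multiple of its own weight. Put $E_\emptyset=I$. The probes are
$$(E_{us}-E_u,\ F_s)\quad\text{and}\quad(E_{us},\ I-F_s)\quad\text{for }us\in\mathcal U,\qquad\quad (p[E],\ I)\quad\text{for }p\in\mathcal R,$$
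where $p[E]$ replaces each monomial $u$ of $p$ by $E_u$.

Radii always refer to the underlying weights. We write $p(E)$ and $p(F)$ for ordinary evaluation at the matrices $E_s$ and $F_s$.

**Lemma 4 (Compilation).**

1. Suppose the weights have radius 2, $\|M\|_F=1$ and the defect is at most $\delta$. Then $\|p(E)M-Mp(F)\|_F\le C\delta$ for every polynomial $p$. If $p$ lies in the two-sided ideal generated by $\mathcal R$, then also $\|Mp(F)\|_F\le C\delta$. The constant $C$ is independent of width. It is computable from the system, $p$ and, in the second case, an expression of $p$ as a member of the ideal.
2. Suppose the $F_s$ are idempotent, $M$ is invertible and $E_u=Mu(F)M^{-1}$. Then $a_cMb_c$ vanishes for the first two kinds of probe, and equals $Mp(F)$ for the third.

## 3 Learning Rates for Halting Problems

We now compile two sets of relations for each Turing machine $m$, run on the empty tape.

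### 3.1 The game

**Definition 7 (Game).** A *game* has a finite set of questions $q$, answers $a\in\{1,\dots,k\}$, and a set $\mathsf B$ of *losing pairs* $(s,s')$ of letters $s=(q,a)$. Writing $s_{qa}$ for the letter $(q,a)$, its relations are
$$s^2=s,\qquad s_{qa}s_{qb}=0\ \ (a\ne b),\qquad \sum_a s_{qa}=1,\qquad ss'=0\ \ \text{for }(s,s')\in\mathsf B.$$
A *perfect solution* is a family of real orthogonal projections, on a non-zero finite-dimensional space, that satisfies these relations. The game is *hard at width $d$* if
$$\sum_{(s,s')\in\mathsf B}\|A_sMB_{s'}\|_F^2\ge\tfrac12\|M\|_F^2$$
for all real $d\times d$ matrices such that $\sum_aA_{qa}^\top A_{qa}=\sum_aB_{qa}B_{qa}^\top=I$ for every $q$.

**Fact 1 (MIP\* = RE).** From $m$ one can compute a game $\mathcal G_m$. If $m$ halts, $\mathcal G_m$ has a perfect solution. Otherwise it is hard at every width.

This is the theorem of Ji et al. (2021, §1.2) in matrix notation. They construct a two-player game with a finite-dimensional synchronous strategy of value 1 if $m$ halts, and with entangled value at most $\frac12$ otherwise. Take $\mathsf B$ to be the rejected answers to question pairs of positive probability.

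In the halting case, the strategy is given by a trace on a finite-dimensional C\*-algebra (Paulsen et al., 2016). A matrix block carrying the trace, viewed over $\mathbb R$, is a perfect solution. In the other case, note that for $\|M\|_F=1$ the numbers $\|A_{qa}MB_{q'b}\|_F^2$ are the answer probabilities of a strategy with shared state $M$. It can be made projective by Naimark dilation, so it loses with probability at least $\frac12$.

**Definition 8 (Critical width).** The *critical width* $d_m$ is the least width at which $\mathcal G_m$ is not hard, or $\infty$ if there is none.

**Lemma 5 (Critical widths outgrow computation).** The width $d_m$ is finite exactly when $m$ halts, and is at most the dimension of any perfect solution. No total computable function $D$ satisfies $d_m\le D(m)$ for all halting $m$.

### 3.2 The clock

The game alone would give networks with either a known width-independent learning rate or none. An algorithm could then always output the known one. The clock removes this option.

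The *clock machine* of $m$ searches for the least dimension $d_0$ of a perfect solution of $\mathcal G_m$, testing each dimension by the procedure of Tarski (1951). If it finds one, it sets $n=\max(d_0,4)$, runs for more than $n$ further steps, and halts. So it halts exactly when $m$ does.

We record its run in an array over a finite alphabet, with a rule of the form
$$\tau(i,j)=\phi\big(\tau(i-1,j),\,\tau(i,j-1)\big),\qquad i,j\ge0.$$
Here $\tau=\#$ outside the quadrant, and $\phi$ never outputs $\#$. The antidiagonal $i+j=2t$ lists tape cells $-t,\dots,t$ after $t$ steps, with the head and its state marked. The antidiagonal $2t+1$ lists pairs of adjacent cells. Two overlapping pairs determine the next content of their common cell, which defines $\phi$. The symbol $\#$ is read as blank tape, and $\phi(\#,\#)$ is the initial cell.

**Definition 9 (Clock relations).** Take a letter $e_{lb}$ for each pair of symbols $(l,b)$, allowing $\#$. Take eight more letters, and use them in disjoint pairs to define four polynomials $X,Y,X',Y'$, each of the form $s+s'-1$. Besides idempotence of the letters, impose:

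- (C1) $\sum_{l,b}e_{lb}=1$, and $e_{lb}=0$ whenever $\phi(l,b)$ contains a halting state.
- (C2) $e_{l'b'}Xe_{lb}=0$ if $l'\ne\phi(l,b)$, or if $b=\#\ne b'$.
- (C3) $e_{l'b'}Ye_{lb}=0$ if $b'\ne\phi(l,b)$, or if $l=\#\ne l'$.
- (C4) $XY=YX$ and $e_{\#\#}=(1-XX')(1-YY')$.
- (C5) $X'X=1$ and $Y'Y=1$.

One should picture $X$ and $Y$ as the right and upward shifts of the quadrant. The letter $e_{lb}$ selects the cells whose left and lower neighbours hold $l$ and $b$.

**Definition 10 (The system of a machine).** Put $\lambda=1/3000$. The system $\mathcal P_m$ compiles the game relations and the clock relations, on disjoint letters. All game matrices have multiplier 1. For the clock, $F_s$ has multiplier 2 and $E_u$ has multiplier $(2/\lambda)^{|u|}$. We add two first-layer weights $Z_X,Z_Y$ and two *decay probes*:
$$\big(X(E)-\lambda Z_X,\ I\big),\qquad\big(Y(E)-\lambda Z_Y,\ I\big).$$

The decay probes force $M$ to put weight on the corner of the quadrant, where the computation starts.

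**Lemma 6 (Gap below the critical width).** From $m$ one can compute $\alpha_m>0$ and an integer $\kappa_m\ge3$ such that $\mathcal P_m$ has gap $\alpha_m$ at radius $1+3/\kappa_m$ and every width $d<d_m$.

**Lemma 7 (Gap after halting).** If $m$ halts, there is $\alpha>0$ such that $\mathcal P_m$ has gap $\alpha$ at radius 2 and every width.

**Lemma 8 (Near-solution after halting).** If $m$ halts, then at every width $d\ge n^3$ the system $\mathcal P_m$ has a triple $(E,F,M)$ as in Lemma 3, with $\varepsilon=2^{-n}$.

### 3.3 Uncomputability of the learning rate

Let $\mathcal A_m$ be the probe network of $\mathcal P_m$ with $\kappa=\kappa_m$.

**Theorem 1 (Uncomputable learning rates).** From $m$ one can compute the untied depth-three architecture $\mathcal A_m$ and a rational $\eta_m>0$ such that:

1. There exist $\bar\eta,\mu>0$, depending only on $m$, such that every $\eta\le\bar\eta$ works at every width, with $\mathcal L(w_t)\le(1-\eta\mu)^t\mathcal L(w_0)$ on all admissible problems.
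2. Every $\eta\le\eta_m$ works at every width $d<d_m$.
3. If $m$ halts, there is an integer $n\ge d_m$ such that no $\eta>2^{-n}$ works at any width $d\ge n^3$. At each such width, all conclusions of Lemma 3 hold with $\varepsilon=2^{-n}$.

The failure in part 3 occurs on a single target from almost every initialisation. On that target, any optimiser that converges to a global minimiser must grow some weight to operator norm $2^n$. The gradient also has norm at most $2^{-n}$ at a point of radius 1 and loss $\frac12$. So, for general graphs, neither the weight scale nor the PL constant assumed by Bernstein et al. (2023) admits a computable bound.

Let $\mathcal C$ be the class of untied depth-three architectures that satisfy part 1. In the following corollaries, an algorithm need only halt on members of $\mathcal C$.

**Corollary 1 (No automatic learning rate).** No algorithm maps every architecture in $\mathcal C$ to rationals $c>0$ and $r\ge0$ such that, at every width $d$, some learning rate $\eta\ge c\,d^{-r}$ works.

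**Corollary 2 (No computable proxy width).** Let an algorithm assign a positive integer $D(\mathcal A)$ to every $\mathcal A\in\mathcal C$. Then there are $\mathcal A\in\mathcal C$ and $\eta>0$ such that $\eta$ works at all widths up to $D(\mathcal A)$, while at all sufficiently large widths every working learning rate is below $\eta/D(\mathcal A)$.

Adaptive step sizes do not restore a computable guarantee if steps are bounded by gradients. Say that a run has *gain* $\gamma$ if $\|w_{t+1}-w_t\|\le\gamma\max_{t'\le t}\|\nabla\mathcal L(w_{t'})\|$ for all $t$. This covers bounded schedules, backtracking line search and heavy-ball momentum. It also covers the AGD update on square layers, since $\log\frac{1+\sqrt{1+4G}}2\le G\le\|\nabla\mathcal L\|$ for AGD's gradient summary $G$.

**Corollary 3 (No automatic training time).** No algorithm maps every architecture in $\mathcal C$ to integers $\gamma$ and $T$ such that, on every admissible problem of every width, some run of gain $\gamma$ reaches loss below $\frac14$ within $T$ steps.

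### 3.4 Failure from every initialisation

Theorem 1 starts within unit loss of the target, and its mechanism is weight growth. With tied weights, undecidability needs neither feature. Call a target *bounded* if each of its blocks has operator norm at most 1. The initial loss may now be of order $d$.

**Theorem 2 (Undecidable trainability).** From $m$ one can compute an architecture $\mathcal B_m$, with tied and transposed weights, and positive rationals $\hat\eta_m,\mu_m,R_m$ with the following properties. Run gradient descent on a bounded target, from any initialisation of radius 1, with any learning rates $\eta_t\in(0,\hat\eta_m]$.

1. At every width, all iterates have radius $R_m$.
2. At every width $d<d_m$, we have $\mathcal L(w_{t+1})\le(1-\eta_t\mu_m)\mathcal L(w_t)$ for all $t$.
3. If $m$ halts, then at every width $d$ divisible by $d_0$ there is a bounded target with $\min\mathcal L=0$ on which every such run has $\mathcal L(w_t)\ge d/8$ for all $t$.

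Hence no algorithm distinguishes the architectures for which part 2 holds at all widths from those for which the failure in part 3 occurs.

## 4 Discussion

Smoothness at a given weight scale can be read from a computational graph, as Lemma 1 shows. A convergence guarantee also needs to know how far the weights must travel and how small the gradient can become. These quantities ask whether a system of matrix equations is nearly solvable in *some* dimension, and that question is undecidable.

Working at the target scale escapes the obstruction. At any given width, a positive gap of $\mathcal P_m$ can be found by Tarski's procedure, and Lemma 2 converts it into a working learning rate. What cannot be computed is one constant, or one power law, that serves all widths.

The results have limits. The architectures are engineered, and we make no claim about a particular practical model. The guarantees we rule out are worst-case over problems, and the data dimension grows with the width. Failure in Theorem 1 means that the iterates do not converge to a global minimiser. Theorem 2 says nothing about large learning rates.

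**Directions for future work.**

- *Decidable classes.* Which restrictions on the graph make the learning rate computable? Series-parallel graphs are a natural first case.
- *Fixed tasks.* Our residual needs unbounded rank. Can a non-linear network with fixed input dimension obtain that rank from a growing training set?
- *Normalised optimisers.* Corollary 3 does not cover methods whose steps stay large when the gradient is tiny, although Lemma 3(b) applies to them.

## Appendix A: Proofs

### Proof of Lemma 1

Each block of $P$ is a fixed non-commutative polynomial in the weights and their transposes. Differentiate each monomial. Bound the undifferentiated factors in operator norm, and use $\|AB\|_{\rm nuc}\le\|A\|_F\|B\|_F$ when two factors are differentiated. The last claim follows from
$$\nabla^2\mathcal L[\Delta,\Delta]=\|P'[\Delta]\|_F^2+\langle P-\Phi,P''[\Delta,\Delta]\rangle.\qquad∎$$

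### Proof of Lemma 2

Fix an admissible problem. Constants $C$ and $K$ are computable from the network and $\alpha$.

*A gradient bound.* Suppose $\mathcal L(w)\le1$ and $\|\Lambda_c\|_{\rm op}\le B$ for all $c$, where $B\ge1$. The residuals at $w$ and $w_0$ both have Frobenius norm at most $\sqrt2$. So each pinned weight is within $2\sqrt2/\kappa$ of its initial value, and has operator norm at most $1+3/\kappa\le2$.

Let $g=\|\nabla\mathcal L(w)\|$, and write $r_{\rm main}$ and $r_{\rm side}$ for the corresponding blocks of $P(w)-\Phi$. Then
$$\nabla_V\mathcal L=r_{\rm side},\qquad(\nabla_{\Lambda_c}\mathcal L)^\top=a_c\,r_{\rm main}^\top\,b_c+N_c\,r_{\rm side}^\top\,b_c.$$
The first identity gives $\|r_{\rm side}\|_F\le g$. The second, with the gap applied to $M=r_{\rm main}^\top$, gives $\|r_{\rm main}\|_F\le Cg$.

The gradient of a pinned weight is $\kappa$ times its own residual, plus terms of norm at most $CB(\|r_{\rm main}\|_F+\|r_{\rm side}\|_F)$. The gradient of a filler is $\omega$ times its residual. Altogether,
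$$\sqrt{\mathcal L(w)}\le KBg.\tag{1}$$

*Bounding the path.* Choose an integer $R\ge e^{4K}$, take $\beta$ from Lemma 1 at radius $R+1$, and put $\bar\eta=1/(4\beta^2)$. Let $\mathcal L_t$ and $g_t$ be the loss and gradient norm at step $t$, and let $B_t=1+\sum_{t'<t}\eta g_{t'}$. Then $w_t$ has radius $B_t$. We show by induction that
$$\mathcal L_t\le1,\qquad\log B_t\le4K\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_t}\big).$$

These bounds give $B_t\le R$, so the next step has length at most $\eta\sqrt2\beta\le1$. Along that step the Hessian has norm at most $\beta^2+\beta(\sqrt2+\beta)\le4\beta^2$. Hence $\mathcal L_{t+1}\le\mathcal L_t-\eta g_t^2/2$. If $\mathcal L_t=0$, the run is stationary. Otherwise (1) gives
$$\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta g_t^2}{4\sqrt{\mathcal L_t}}\ge\frac{B_{t+1}-B_t}{4KB_t}\ge\frac1{4K}\log\frac{B_{t+1}}{B_t},$$
which completes the induction.

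The path has finite length, so the iterates converge. By (1), $\mathcal L_{t+1}\le(1-\eta\mu)\mathcal L_t$ with $\mu=1/(2K^2R^2)$. ∎

### Proof of Lemma 3

Let $w^\circ$ consist of the given $E$ and $F$, with all other weights zero. Let $\Phi$ agree with $P(w^\circ)$, except that its main block is $M^\top$. Then $\mathcal L(w^\circ)=\frac12$. The only gradients that can be non-zero at $w^\circ$ are $\nabla_{\Lambda_c}\mathcal L=-(a_cMb_c)^\top$. This proves (c).

By Lemma 2, $\min\mathcal L=0$. So every global minimiser has the given $E$ and $F$, and has main block $M^\top$. Since $b_c^2=b_c$,
$$1=\sum_c\operatorname{tr}(a_cMb_c\,\Lambda_c)=\sum_c\operatorname{tr}(a_cMb_c\,b_c\Lambda_c).$$
By duality of the nuclear and operator norms, both $\max_c\|\Lambda_c\|_{\rm op}$ and $\max_c\|b_c\Lambda_c\|_{\rm op}$ are at least $1/\varepsilon$. The first bound proves (b).

By the second bound, a rank-one perturbation of some $N_c$, of unit norm, moves the side block by at least $1/\varepsilon$. At zero loss the Hessian is $P'^\top P'$. So at every minimiser the Hessian of the core has an eigenvalue at least $\varepsilon^{-2}$.

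For (a), note that the fillers and the core evolve independently. If $\eta\ge2/\omega^2$, the residual of a filler is multiplied at each step by a number of modulus at least one. Convergence to a minimiser then requires that residual to start at zero, which is a null event.

Suppose instead that $2\varepsilon^2<\eta<2/\omega^2$, and let $\Psi$ be the gradient descent map of the core. At zero weights, the non-linear blocks have total residual norm 1. So the core Hessian there has norm at most $\beta^2+\beta<1/\eta$, and the polynomial $\det\Psi'$ is not identically zero. Hence $\Psi$ is a local diffeomorphism off a null set, and preimages of null sets are null.

Fix a minimiser $z$ of the core. The matrix $\Psi'(z)$ is symmetric and has an eigenvalue below $-1$. Split the space orthogonally as $\mathcal V_+\oplus\mathcal V_0$, with eigenvalues of modulus at least $1+4\delta$ on $\mathcal V_+\ne0$ and at most 1 on $\mathcal V_0$, for some $\delta>0$. Choose an open ball about $z$ on which $\|\Psi'-\Psi'(z)\|_{\rm op}\le\delta$.

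If two points of the ball differ by $(u,v)$ with $\|u\|\ge\|v\|$, their images differ by $(u',v')$ with
$$\|u'\|\ge(1+2\delta)\|u\|\ge\|v'\|.$$
So each translate of $\mathcal V_+$ contains at most one point whose orbit stays in the ball forever. By Fubini's theorem, these trapped points form a null set.

Countably many such balls cover the minimisers, and an orbit converging to a minimiser is eventually trapped in one of them. Such orbits therefore start in a null set. Finally, the admissible initialisations for $\Phi$ include a neighbourhood of $(1-\delta')w^\circ$ for small $\delta'>0$. So $\eta$ does not work. ∎

### Proof of Lemma 4

Write $\approx$ for equality up to $C\delta$ in Frobenius norm. Adding the two probes of a word $us$ gives
$$E_{us}M-E_uMF_s=(E_{us}-E_u)MF_s+E_{us}M(I-F_s)\approx0.$$
Taking $u=\emptyset$ gives $E_sM\approx MF_s$. Moving letters through $M$ one at a time gives $p(E)M\approx Mp(F)$ for every $p$.

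Induction on length also gives $E_uM\approx Mu(F)$ for $u\in\mathcal U$. So $Mp(F)\approx p[E]M\approx0$ for $p\in\mathcal R$. For such $p$ and any words $u$ and $v$,
$$Mu(F)p(F)v(F)\approx u(E)\,Mp(F)\,v(F)\approx0.$$
Linear combinations give part 1.

For part 2, the first two probes evaluate to $Mu(F)(F_s-I)F_s=0$ and $Mu(F)F_s(I-F_s)=0$. The third evaluates to $Mp(F)$. ∎

### Proof of Lemma 5

Given a perfect solution $(\Pi_s)$, the choice $A_s=B_s=\Pi_s$ and $M=I$ violates hardness. With Fact 1, this proves the first sentence. Hardness at a fixed width is a first-order statement about the reals, so it is decidable (Tarski, 1951). A computable bound $D$ would let us decide halting by testing all widths up to $D(m)$. ∎

### Proof of Lemma 6

First suppose that the weights have radius 1, that $\|M\|_F=1$, and that the defect is at most $\delta\in(0,1]$. We use only game letters, so the $E_s$ and $F_s$ are contractions. Constants $C$ are computable from $m$, and $\approx$ now means equality up to $C\delta^{1/4}$ in Frobenius norm.

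*Rounding to projections.* Put $G=E_sM$. Lemma 4 gives $\|(I-E_s)G\|_F\le C\delta$. Since $E_s$ is a contraction,
$$\|(I-E_s)^\top G\|_F^2\le2\langle G,(I-E_s)G\rangle\le C\delta.$$
Let $\Pi_s$ be the spectral projection of $(I-E_s)(I-E_s)^\top$ onto $[0,\sqrt\delta]$. Then
$$\|\Pi_s(I-E_s)\|_{\rm op}\le\delta^{1/4},\qquad\|(I-\Pi_s)G\|_F^2\le C\sqrt\delta.$$
Since $\Pi_sM-G=\Pi_s(I-E_s)M-(I-\Pi_s)G$, we obtain $\Pi_sM\approx E_sM\approx MF_s$.

*Rounding to measurements.* Fix a question and suppress it from the notation. Set $T_0=I$ and $T_a=(I-\Pi_a)T_{a-1}$. Define $A_a=\Pi_aT_{a-1}$ for $a<k$ and $A_k=T_{k-1}$. Telescoping gives $\sum_aA_a^\top A_a=I$.

For $a\ne b$, Lemma 4 gives $\Pi_a\Pi_bM\approx\Pi_aMF_b\approx MF_aF_b\approx0$. By induction, $T_aM\approx M-\sum_{b\le a}\Pi_bM$. Together with $\sum_aMF_a\approx M$, this yields $A_aM\approx MF_a$ for every $a$.

The approximate identities just used also hold for $(F_s^\top,M^\top,E_s^\top)$ in place of $(E_s,M,F_s)$. The same construction therefore gives matrices $B_s$ with $\sum_aB_{qa}B_{qa}^\top=I$ and $MB_s\approx E_sM\approx MF_s$. For a losing pair,
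$$A_sMB_{s'}\approx A_sMF_{s'}\approx MF_sF_{s'}\approx0.$$
If $d<d_m$, hardness forces $\frac12\le C\sqrt\delta$. So the system has a computable gap $2\alpha_m>0$ at radius 1.

*Enlarging the radius.* Dividing weights of radius $1+3/\kappa\le2$ by $1+3/\kappa$ changes the defect by at most $C/\kappa$. Choose $\kappa_m\ge\max(3,C/\alpha_m)$. ∎

### Proof of Lemma 7

We first show that $e_{\#\#}$ lies in the ideal generated by the clock relations. Work modulo that ideal. Let $\ell(i,j)=(\tau(i-1,j),\tau(i,j-1))$ be the label of a cell, and put $\xi_{ij}=X^iY^je_{\#\#}$. We claim that
$$\xi_{ij}=e_{\ell(i,j)}\xi_{ij}.$$

At the corner this is idempotence. If $i,j\ge1$, then $XY=YX$ and induction give
$$\xi_{ij}=Xe_{\ell(i-1,j)}\xi_{i-1,j}=Ye_{\ell(i,j-1)}\xi_{i,j-1}.$$
By (C2) and (C3), $e_{l'b'}\xi_{ij}=0$ unless $(l',b')=\ell(i,j)$. On an axis only one of these two expressions is available, and the clause about $\#$ gives the same conclusion. The claim follows from $\sum e_{lb}=1$.

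The clock machine halts, so some cell contains a halting state. There (C1) gives $\xi_{ij}=0$. Multiplying on the left by $Y'^jX'^i$ and using (C5) gives $e_{\#\#}=0$. By (C4), the ideal therefore contains
$$1-XX'(1-YY')-YY'.\tag{2}$$

Now take weights of radius 2, a matrix $M$ with $\|M\|_F=1$, and defect $\delta$. Clock letters have $\|F_s\|_{\rm op}\le4$, so $X,Y,X',Y'$ evaluated at $F$ have operator norm at most 9. By the decay probes and Lemma 4, both $\|MX(F)\|_F$ and $\|MY(F)\|_F$ are at most $2\lambda+C\delta$. Applying Lemma 4 to (2) gives
$$1\le2\lambda(9\cdot82+9)+C\delta\le\tfrac12+C\delta.$$
The constant $C$ depends on the halting computation, but not on the width. ∎

### Proof of Lemma 8

Consider the space with one basis vector for each cell $(i,j)$ with $i+j\le n$. None of these cells contains a halting state. Let $e_{lb}$ project onto the cells with label $(l,b)$. Let $X$ and $Y$ be the right and upward shifts, set to zero on the last antidiagonal, and put $X'=X^\top$ and $Y'=Y^\top$.

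Let $\pi_0$ and $\pi_1$ project onto the cells with $i+j$ even and odd. Each $S\in\{X,Y,X',Y'\}$ reverses parity. Hence $\pi_1+S\pi_0$ and $\pi_0+S\pi_1$ are idempotents of norm at most 2 that sum to $I+S$. Assign them to the two letters that define $S$. Relations (C1) to (C4) now hold exactly. Both $I-X'X$ and $I-Y'Y$ equal the projection onto the last antidiagonal.

Tensor this space with a perfect solution of dimension $d_0$. Let $F_s$ be the matrix of the letter $s$, acting on its own factor. Put
$$M=\operatorname{diag}(\lambda^{i+j})\otimes I,\qquad E_u=Mu(F)M^{-1},\qquad Z_X=X\otimes I,\qquad Z_Y=Y\otimes I.$$
Game letters commute with $M$, so their $E_u$ are contractions. Conjugation by $M$ multiplies $X$ and $Y$ by $\lambda$, and $X'$ and $Y'$ by $1/\lambda$. So clock words satisfy $\|E_u\|_{\rm op}\le(2/\lambda)^{|u|}$. Thus the weights have radius 1 and the decay probes vanish. Every $b_c(F)$ is $I$, $F_s$ or $I-F_s$, and so is idempotent.

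By Lemma 4, only the two probes for (C5) are non-zero. Their nuclear norms sum to
$$2d_0(n+1)\lambda^n\le2n(n+1)\lambda^n\le2^{-n}.$$
Since $\|M\|_F\ge1$, normalising $M$ preserves this bound. The dimension is $d_0(n+1)(n+2)/2\le n^3$. Padding $M$ and the weights with zeros gives every larger width. ∎

### Proof of Theorem 1

Lemmas 2 and 6 give a computable $\eta_m$ that satisfies part 2. If $m$ does not halt, then $d_m=\infty$, and these lemmas also give part 1. If $m$ halts, part 1 follows from Lemmas 2 and 7. Part 3 follows from Lemmas 3, 7 and 8, because $n\ge d_0\ge d_m$ and $2\cdot4^{-n}\le2^{-n}$. ∎

### Proofs of Corollaries 1–3

Every $\mathcal A_m$ lies in $\mathcal C$. So in each case the output of the algorithm on $\mathcal A_m$ is a total computable function of $m$.

*Corollary 1.* For halting $m$, the guarantee at width $n^3$ forces $c\,n^{-3r}\le2^{-n}$. This bounds $n$, and hence $d_m$, by a computable function of $m$, contradicting Lemma 5.

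*Corollary 2.* By Lemma 5, some halting $m$ has $d_m>D(\mathcal A_m)$ and $2^{-d_m}<\eta_m/D(\mathcal A_m)$. Apply parts 2 and 3 of Theorem 1 with $\eta=\eta_m$.

*Corollary 3.* Let $m$ halt, and start from the point $w^\circ$ of Lemma 3(c). By Lemma 1, the Hessian has a computable bound $H\ge1$ on the Euclidean unit ball about $w^\circ$. Let $s_t$ be the path length and put $G_t=2^{-n}+Hs_t$. While $s_t\le1$, all gradients along the path so far have norm at most $G_t$. Hence $G_{t+1}\le(1+\gamma H)G_t$.

Suppose $2^{-n}(1+\gamma H)^T\le\frac12$. Induction gives $s_t\le G_t\le\frac12$ for $t\le T$, so $\mathcal L(w_t)\ge\frac12-G_ts_t\ge\frac14$. Success therefore requires $n<1+T\log_2(1+\gamma H)$, contradicting Lemma 5. ∎

### Proof of Theorem 2

*The architecture.* Let $\mathcal G_m$ have $k$ answers, and put $\nu=4k+1$ and $\theta=1/(2k^4)$. Take a weight $W_q$ for each question and one further weight $W_0$. Write $S_q$ and $S_0$ for their symmetric parts, and put $U=\rho(S_0-2I)$. The positive rationals $\rho\le\frac13$ and $\varepsilon\le1$ are chosen below.

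Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for the nodes $a/(2k)$, $a=1,\dots,k$. Define
$$Q_{qa}=\ell_a(S_q)^2,\qquad \mathcal K_S(M)=\sum_{(s,s')\in\mathsf B}\big(Q_sMQ_{s'}+Q_{s'}MQ_s\big)-\theta M.$$
The map $\mathcal K_S$ is self-adjoint on symmetric matrices. The architecture $\mathcal B_m$ has one input, and its blocks are
$$W_q+\varepsilon S_q^\nu\qquad\text{and}\qquad U^\nu+\varepsilon\mathcal K_S(U)+(W_0-S_0).$$

The antisymmetric parts of the weights solve separate linear regressions with identity Hessian. For $\eta_t\le1$ they keep radius 1 and their loss contracts by $(1-\eta_t)^2$. So it suffices to study the symmetric parts.

Let $r_q$ and $r_0$ be the symmetric parts of the residuals, and put $\mathcal D_Z(M)=\sum_{j=0}^{\nu-1}Z^jMZ^{\nu-1-j}$. For symmetric $Z$, this map is positive semidefinite: in an eigenbasis of $Z$, it multiplies entries by divided differences of the increasing function $z^\nu$. The gradients are
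$$\nabla_U\mathcal L=(\mathcal D_U+\varepsilon\mathcal K_S)\,r_0,\qquad\nabla_{S_q}\mathcal L=(\mathrm{id}+\varepsilon\mathcal D_{S_q})\,r_q+\varepsilon\,[\partial_{S_q}\mathcal K_S(U)]^*r_0.\tag{3}$$
A step with learning rate $\eta$ subtracts $\eta\nabla_{S_q}\mathcal L$ from $S_q$ and $\eta\rho^2\nabla_U\mathcal L$ from $U$.

We choose $\rho$, then $\varepsilon$, then $\hat\eta_m$. Every smallness condition below is computable from the game, whether or not $m$ halts.

*Part 3.* Take a direct sum of copies of a perfect solution $(\Pi_s)$, and put $S_q^\star=\sum_a\frac a{2k}\Pi_{qa}$. At $S^\star$ we have $Q_s=\Pi_s$, so $\mathcal K_{S^\star}(I)=-\theta I$. Choose the bounded target
$$\Phi_q=S_q^\star+\varepsilon(S_q^\star)^\nu,\qquad\Phi_0=I.$$
It is fitted exactly by $S=S^\star$ and $U=uI$, where $u^\nu-\varepsilon\theta u=1$.

Put $\sigma=\max_q\|S_q-S_q^\star\|_{\rm op}$. On the region where $\sigma\le2$ and $-3\rho I\preceq U\preceq0$, expanding (3) gives
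$$\|\nabla_{S_q}\mathcal L-(S_q-S_q^\star)\|_{\rm op}\le C_0\varepsilon,$$
$$\|\nabla_U\mathcal L-\nu U^{\nu-1}(U^\nu-I)-\varepsilon\theta I\|_{\rm op}\le C_0\varepsilon(\sigma+\rho),$$
and $\|\mathcal K_S(U)\|_{\rm op}\le C_0$. Here $C_0$ is computable from the game and independent of $\rho$, $\varepsilon$ and the width. The second bound uses $\|r_0+I\|_{\rm op}=O(\rho)$ and $\|\mathcal K_S(I)+\theta I\|_{\rm op}=O(\sigma)$. Fix $\rho$ with $C_0\rho\le\theta/2$.

Let $u$ now denote the largest eigenvalue of $U$. We claim that the conditions
$$\sigma\le2,\qquad U\succeq-3\rho I,\qquad v:=u+C_0\rho^2\varepsilon\sigma\le0\tag{4}$$
hold forever. They hold initially for small $\varepsilon$, since then $\sigma\le\frac32$ and $-3\rho I\preceq U\preceq-\rho I$.

Assume (4), and mark quantities after one step with a plus. First, $\sigma_+\le(1-\eta)\sigma+\eta C_0\varepsilon\le2$ for small $\varepsilon$. For small $\eta$, the function $h(z)=z+\eta\rho^2\nu z^{\nu-1}(1-z^\nu)$ is increasing on $[-1,0]$. Also,
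$$\|U_+-h(U)+\eta\rho^2\varepsilon\theta I\|_{\rm op}\le\eta\rho^2C_0\varepsilon(\sigma+\rho).$$
So the least eigenvalue of $U_+$ is at least
$$-3\rho+\eta\rho^2\big[\nu(3\rho)^{\nu-1}-\varepsilon(\theta+3C_0)\big],$$
which is at least $-3\rho$ for small $\varepsilon$. For the largest eigenvalue, the terms in $\sigma$ cancel and leave
$$v_+\le v+\eta\rho^2\big[2\nu|u|^{\nu-1}-\varepsilon\theta/2+C_0^2\varepsilon^2\big].$$
If $v\ge-\varepsilon$, then $|u|\le(1+2C_0)\varepsilon$, and the bracket is negative for small $\varepsilon$. If $v<-\varepsilon$, then $v_+\le0$ provided $\eta(2\nu+C_0^2)\le\varepsilon$. This proves the claim.

Under (4) we have $U^\nu\preceq0$. So $r_0\preceq-(1-C_0\varepsilon)I\preceq-\frac12I$ for small $\varepsilon$, and $\mathcal L\ge d/8$. Now fix $\varepsilon$.

*Part 1.* Take any bounded target, and suppose that $U$ and all $S_q$ have operator norm at most $R\ge1$. The polynomial $\mathcal K_S(U)$ has degree less than $\nu$. By (3), each $Z\in\{U,S_q\}$ is therefore updated as
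$$Z_+=Z-\eta c_ZZ^{2\nu-1}+\eta\,\Xi,\qquad\|\Xi\|_{\rm op}\le C_1R^{2\nu-2}.$$
Here $c_Z\in\{\nu\rho^2,\nu\varepsilon^2\}$, and $C_1$ is computable and independent of $R$ and the width.

Choose $R$ with $c_ZR\ge C_1$ for both values of $c_Z$. Take $\hat\eta_m$ small enough that $z-\eta c_Zz^{2\nu-1}$ is increasing on $[-R,R]$. Then
$$\|Z_+\|_{\rm op}\le R-\eta c_ZR^{2\nu-1}+\eta C_1R^{2\nu-2}\le R.$$
The bound holds initially, so it holds forever. We may take $R_m=R/\rho+3$.

*Part 2.* Since $\sum_a\ell_a=1$, at each real number some $|\ell_a|$ is at least $1/k$. So each $S_q$ has spectral projections $\Pi_{qa}$ that sum to $I$ and satisfy $Q_{qa}\succeq k^{-2}\Pi_{qa}$. If $d<d_m$, hardness gives, for every symmetric $M$,
$$\langle M,\mathcal K_S(M)\rangle\ge2k^{-4}\sum_{(s,s')\in\mathsf B}\|\Pi_sM\Pi_{s'}\|_F^2-\theta\|M\|_F^2\ge\theta\|M\|_F^2.$$
By (3), the positivity of $\mathcal D_Z$ and part 1,
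$$\varepsilon\theta\|r_0\|_F\le\|\nabla_U\mathcal L\|_F,\qquad\|r_q\|_F\le\|\nabla_{S_q}\mathcal L\|_F+C_2\|r_0\|_F,$$
with $C_2$ computable. Thus $\|\nabla\mathcal L\|^2\ge2\mu_m\mathcal L$ along the run, for a computable $\mu_m>0$.

Lemma 1 bounds the Hessian at radius $R_m$, uniformly over widths and bounded targets. Take $\hat\eta_m$ below the reciprocal of that bound. Then
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac{\eta_t}2\|\nabla\mathcal L(w_t)\|^2\le(1-\eta_t\mu_m)\mathcal L(w_t).$$

Finally, part 2 covers all widths when $m$ does not halt, and part 3 applies when it does. Distinguishing the two cases would decide halting. ∎
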